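\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Exp}{\mathrm{Exp}}
\newcommand{\Race}{\mathrm{Race}}
\newcommand{\pms}{\textsc{PrivateMulSet}}
\newcommand{\pmd}{\textsc{PrivateMaxDeg}}

\title{Private Epidemic Control on Networks:\\ A Short Proof with Exponential Clocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
One way to slow an epidemic is to vaccinate a few people so that nobody else has many unvaccinated contacts.
Nguyen, Srinivasan, Valieva, Vullikanti and Wu showed how to do this with edge differential privacy and a logarithmic approximation ratio, using a private greedy algorithm for multi-set multi-cover.
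We give a short, self-contained proof of their theorem for the same algorithms.
The key observation is that, on two neighboring instances, the whole output is the same randomized function of two exponential random variables, and only the rates of these variables differ.
Privacy then follows by comparing two densities.
The resulting privacy bound is stronger than the original one, and its leading term is exact.
\end{abstract}

\section{Introduction}

When vaccines are scarce, a health agency has to decide who receives them first.
In a network model of an outbreak, vaccinating a person deletes a node, and a natural goal is to delete few nodes while bringing the maximum degree down to a target.
The edges record who meets whom, so a published plan should reveal little about any one of them.

Nguyen, Srinivasan, Valieva, Vullikanti and Wu~\cite{NSVVW} formalized this as the \pmd{} problem.
Their main result is an $(\epsilon,\delta)$-differentially private algorithm that outputs an implicit solution with approximation ratio $O((1+\ln(e/\delta)/\epsilon)\ln n)$ on $n$-node graphs.
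It follows from a theorem on private multi-set multi-cover (\pms), where the sets are picked one at a time with probability proportional to $e^{\eta\cdot\text{gain}}$.

The difficult part is privacy, since the loss must not grow with the number of picks.
The proof in~\cite{NSVVW} expands the likelihood ratio as a product over the picks and treats four cases.
It controls the product with a tail bound for adaptively biased coins, imported from Gupta et al.~\cite{GLMRT}.
We replace that argument by the memorylessness of the exponential distribution.
Our contributions are as follows.

\medskip\noindent
\textbf{1. A short proof for \pms{} and \pmd.}
We reprove the privacy, approximation and running time guarantees of both algorithms, namely Lemma~4.1 and Theorem~4.2 of~\cite{NSVVW} (Theorems~\ref{thm:mulset} and~\ref{thm:maxdeg} below).
No outside result is used.
The only tail estimate in the privacy proof is $\Pr[X>\ln(1/\delta)]=\delta$ for a standard exponential variable $X$.

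\medskip\noindent
\textbf{2. A sharp privacy bound.}
The proof gives privacy parameter $(e^\eta-1)\ln(1/\delta)$ for every $\eta>0$.
The original analysis gives $2\eta\ln(e/\delta)$, for $\eta$ small enough that $e^\eta\le1+2\eta$.
We show that the coefficient $e^\eta-1$ cannot be lowered (Theorem~\ref{thm:lower}).

\medskip
All proofs appear in full in Appendix~\ref{app}.
The further results of~\cite{NSVVW}, on weighted covers, explicit solutions and the spectral radius, are not revisited here.

\section{Related Work}

Gupta et al.~\cite{GLMRT} introduced implicit private covers and computed them by iterating the exponential mechanism~\cite{MT}.
Their likelihood-ratio argument and coin lemma are the basis of later analyses, including~\cite{KMMS,NSVVW} and the recent general treatment by Bun and Fang~\cite{BF}.
The shortest alternative we know is due to Ghazi et al.~\cite{GKKMS}.
They prove one direction of the privacy inequality when all scores are monotone in the data, and obtain the other by subsampling the input.
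For ordinary set cover this leads to pure privacy and a better ratio.
It changes the algorithm, however, and adds concentration arguments to the utility proof.
The monotonicity assumption also fails here: raising one multiplicity can increase the gain of one set and later decrease the gains of others.
Dhulipala and Li~\cite{DL} protect single incidences in set cover with a different algorithm, which has pure privacy and a polylogarithmic ratio.

Proving privacy with a simulator built for a fixed pair of neighbors is a known method; see Kairouz, Oh and Viswanath~\cite{KOV}.
Its closest use is the target charging of Cohen and Lyu~\cite{CL}, recently refined in~\cite{ATC}.
There, a tail bound limits the number of data-dependent calls made by the simulator, and a composition theorem is applied to those calls.
Our simulator receives two numbers at the start and makes no further calls.

The clock construction is borrowed from stochastic simulation.
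It is the next reaction method of Gibson and Bruck~\cite{GB}, in the form given by Anderson~\cite{And}, and is related to Sellke's construction of epidemics~\cite{Sel}.
For fixed scores, the equivalent description of repeated exponential mechanisms by Gumbel noise is used by Durfee and Rogers~\cite{DR}.
The step we have not found in earlier work is to group the sets by how their gains differ between the two neighbors and to give each group one clock.
Our utility proof is the classical greedy recurrence (see, e.g.,~\cite{Wol}), finished as in~\cite{GLMRT}.
Both algorithms, and the reduction between them, are those of~\cite{NSVVW}.

\section{Preliminaries}

\begin{definition}
A randomized algorithm $M$ is $(\epsilon,\delta)$-differentially private (DP) if
$\Pr[M(I)\in\mathcal E]\le e^\epsilon\Pr[M(I')\in\mathcal E]+\delta$
for every ordered pair of neighboring inputs $I,I'$ and every set $\mathcal E$ of outputs.
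\end{definition}

We write $x_+=\max(x,0)$, and $X\sim\Exp(\lambda)$ if $\Pr[X>x]=e^{-\lambda x}$ for $x\ge0$.
Running times count a real arithmetic operation or a uniform random draw as one step.

\subsection{Problem Formulation}

\begin{definition}[\pmd]
The input is a graph $G$ on a public set $V$ of $n$ nodes, with maximum degree $\Delta$, and a public integer $D\ge0$.
A solution is a set $T\subseteq V$ such that $G-T$ has maximum degree at most $D$, and its cost is $|T|$.
Two graphs are neighbors if they differ in one edge.
\end{definition}

\subsection{Multi-set Multi-cover Problem}

\begin{definition}[\pms]
The input consists of multi-sets $S_1,\dots,S_m$ over a finite universe $U$, where $S_j$ has $\mu_j(u)$ copies of $u$, and integer requirements $r_u\ge0$.
A cover is a set $T\subseteq[m]$ with $\sum_{j\in T}\mu_j(u)\ge r_u$ for all $u$, and its cost is $|T|$.
Two instances are neighbors if they agree except in one requirement or one multiplicity, which differs by $1$.
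\end{definition}

In both problems $\OPT$ is the minimum cost.
For $T\subseteq[m]$ and $j\notin T$, define the unmet requirement of $u$, the total unmet requirement, and the \emph{gain} of $j$ by
\begin{gather*}
\rho_u(T)=\Big(r_u-\sum_{i\in T}\mu_i(u)\Big)_+,\qquad \Phi(T)=\sum_u\rho_u(T),\\
A_T(j)=\Phi(T)-\Phi(T\cup\{j\})=\sum_u\min\{\mu_j(u),\rho_u(T)\}.
\end{gather*}
Let $q=\max_jA_\emptyset(j)$, which is at most the largest size of a multi-set.
Let $f$ be the largest number of sets containing a given element.

\medskip\noindent
\textbf{Implicit solutions.}
As in~\cite{GLMRT,NSVVW}, the published output is a permutation of $[m]$.
It represents the collection of those sets that have positive gain over their predecessors, and its cost is the size of this collection.
The collection is a cover whenever one exists, and is empty if $\OPT=0$.
Statements about cost and time assume that a cover exists and $\OPT\ge1$.
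Statements about privacy apply to all instances.

\section{\pms{} and \pmd{} Problems}

\subsection{Multi-set Multi-cover: Algorithm and Analysis}

Algorithm~\ref{alg} is the multi-cover algorithm of~\cite{NSVVW}, with its internal parameter, called $\epsilon'$ there, left free.

\begin{algorithm}[h]
\caption{Private greedy algorithm for \pms}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} an instance and a parameter $\eta>0$. Set $T\gets\emptyset$.
\FOR{$i=1$ to $m$}
\STATE Pick $j\notin T$ with probability proportional to $e^{\eta A_T(j)}$.
\STATE Set $\pi(i)\gets j$ and $T\gets T\cup\{j\}$.
\ENDFOR
\STATE \textbf{Output:} $\pi$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:mulset}
For every $\eta>0$, Algorithm~\ref{alg} has the following properties.
\begin{enumerate}
\item[(a)] With probability at least $1-1/m$, its cost is at most $\big(2+\ln q+3(\ln m)/\eta\big)\OPT$.
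\item[(b)] It is $\big((e^\eta-1)\ln(1/\delta),\,\delta\big)$-DP for every $\delta\in(0,1)$.
\item[(c)] After reading the input, it runs in time $O(qfm)$.
\end{enumerate}
\end{theorem}

Lemma~4.1 of~\cite{NSVVW} is the case $\eta=\epsilon/(2\ln(e/\delta))$.
Its proof there takes $\eta$ small enough that $e^\eta\le1+2\eta$, which covers all $\epsilon\le2.5\ln(e/\delta)$.
Whenever that inequality holds, (b) gives a privacy parameter at most $2\eta\ln(1/\delta)<\epsilon$.
Theorem~\ref{thm:lower} shows that the condition cannot be dropped for this choice of $\eta$.
For unrestricted $\epsilon$, part~(b) allows $\eta=\ln(1+\epsilon/\ln(1/\delta))$.

\medskip\noindent
\textbf{Idea of the privacy proof.}
Fix two neighbors.
At each step, sort the available sets into three groups, according to whether their gain in the second instance is higher by one, equal, or lower by one.
Let the groups compete for the next pick through three exponential clocks.
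Passing from one instance to the other changes only the rates of the ``higher'' and ``lower'' clocks.
Each of these rings at most once in the whole run, so their two starting values carry all the difference between the instances.

\subsection{The \pmd{} Problem}

The reduction of~\cite{NSVVW} takes $U=V$ and $r_v=(\deg v-D)_+$.
The set $S_v$ has one copy of each neighbor of $v$ and $n$ copies of $v$ itself.
(They use infinitely many copies, which gives the same gains.)
Algorithm~\ref{alg} is then run with
\begin{equation}\label{eq:par}
\eta=\frac{\epsilon_0}{2\ln(e/\delta_0)},\qquad\text{where}\quad
\epsilon_0=\frac\epsilon4,\quad \delta_0=\frac{\delta}{4e^{3\epsilon_0}}.
\end{equation}

\begin{theorem}\label{thm:maxdeg}
For all $\epsilon>0$ and $\delta\in(0,1)$, this algorithm for \pmd{} is $(\epsilon,\delta)$-DP and runs in time $O(n\Delta^2)$.
With probability at least $1-1/n$, its cost is
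\[
O\big((1+1/\eta)\ln n\big)\cdot\OPT
=O\Big(\Big(1+\frac{\ln(e/\delta)}{\epsilon}\Big)\ln n\Big)\cdot\OPT.
\]
\end{theorem}

In~\cite{NSVVW} the symbol $\epsilon'$ stands for both $\epsilon_0$ and $\eta$.
In their Theorem~4.2 it means $\eta$, as its proof and the ratio stated in their introduction show.

\medskip\noindent
\textbf{Lower bound.}
The last result is not needed for the two theorems above.
It shows that Theorem~\ref{thm:mulset}(b) is exact up to an additive term independent of $\delta$.

\begin{theorem}\label{thm:lower}
Let $\eta>0$ and $0<\delta<1/2$.
If Algorithm~\ref{alg} is $(\epsilon,\delta)$-DP for every $m$, then $\epsilon\ge(e^\eta-1)\ln(1/\delta)-e^\eta\ln2$.
In particular, if $e^\eta>1+2\eta$, then the guarantee $(2\eta\ln(e/\delta),\delta)$ fails for all sufficiently small $\delta$.
\end{theorem}

\section{Conclusion}

For telling two neighbors apart, the permutation produced by the private greedy algorithm is no more informative than two exponential random variables.
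This explains why the privacy loss does not depend on the number of picks.
It also explains the factor $\ln(1/\delta)$, which is the value that a standard exponential variable exceeds with probability $\delta$.

\appendix

\section{Proofs for \pms{} and \pmd}\label{app}

\subsection{\pms}

\subsubsection{Utility}

\begin{proof}[Proof of Theorem~\ref{thm:mulset}(a)]
Let $C$ be an optimal cover, $k=|C|$, and $b=3(\ln m)/\eta$.
For every $T$, the sets in $C\setminus T$ meet all remaining requirements, so $\rho_u(T)\le\sum_{j\in C\setminus T}\min\{\mu_j(u),\rho_u(T)\}$.
Summing over $u$ gives $\Phi(T)\le\sum_{j\in C\setminus T}A_T(j)$.
Hence $\Phi(\emptyset)\le kq$, and at every step some available set has gain at least $\Phi(T)/k$.

A set with gain below $\Phi(T)/k-b$ is therefore picked with probability at most $e^{-\eta b}=m^{-3}$.
By a union bound over sets and steps, with probability at least $1-1/m$ no such pick occurs.
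In that case the value $\Phi_i$ of $\Phi$ after $i$ picks satisfies
\[
\Phi_i\le(1-1/k)\Phi_{i-1}+b,\qquad\text{and so}\qquad \Phi_i\le e^{-i/k}kq+kb.
\]
Thus $\Phi\le k+kb$ after at most $\lceil k\ln q\rceil$ picks.
Each later set that enters the cover lowers $\Phi$ by at least $1$.
The cost is at most $\lceil k\ln q\rceil+k+kb\le(2+\ln q+b)k$.
\end{proof}

\subsubsection{Privacy}

Fix an ordered pair of neighbors $I,I'$, and mark the quantities of $I'$ with primes.
Put $a=e^\eta$.
The \emph{type} of $j\notin T$ at $T$ is $A'_T(j)-A_T(j)$.

\begin{lemma}\label{lem:types}
All types lie in $\{-1,0,1\}$.
Along any permutation, at most one pick has type $1$ and at most one has type $-1$.
\end{lemma}

\begin{proof}
The claim is symmetric in $I$ and $I'$, so assume that $I'$ has $r_u$ lower by one or $\mu_i(u)$ higher by one.
Let $g=\Phi-\Phi'$.
Since $z_+-(z-1)_+=\mathbf 1[z>0]$ for integers $z$, we have, respectively,
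\[
g(T)=\mathbf 1[\rho_u(T)>0]\qquad\text{or}\qquad g(T)=\mathbf 1[i\in T]\cdot\mathbf 1[\rho_u(T)>0].
\]
As $T$ grows, $\mathbf 1[i\in T]$ can only rise and $\mathbf 1[\rho_u(T)>0]$ can only fall.
So $g\in\{0,1\}$ rises at most once and falls at most once.
The type of $j$ at $T$ is the increment $g(T\cup\{j\})-g(T)$.
\end{proof}

\begin{lemma}\label{lem:race}
There is a randomized procedure $\Race(x,y)$ such that, for independent $X$ and $Y$, $\Race(X,Y)$ has the output distribution of Algorithm~\ref{alg}
\[
\text{on $I$ if } X,Y\sim\Exp(1),\qquad\qquad
\text{on $I'$ if } X\sim\Exp(a),\ Y\sim\Exp(1/a).
\]
\end{lemma}

\begin{proof}
The procedure keeps one clock for each type.
It starts with $X_1=x$, $X_{-1}=y$, a fresh $X_0\sim\Exp(1)$, and $T=\emptyset$, and repeats the following $m$ times.
\begin{enumerate}
\item Give each $j\notin T$ the weight $w_j=e^{\eta A_T(j)}$. Let $W_d$ be the total weight of the sets of type $d$ at $T$.
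\item Run each clock $X_d$ down at speed $W_d$, and stop when a moving clock reaches $0$. Say this is clock $d$, with ties broken by a fixed rule.
\item Pick a set $j$ of type $d$ with probability $w_j/W_d$, output it, and add it to $T$.
\item If $d=0$, draw a fresh $X_0\sim\Exp(1)$. Otherwise discard clock $d$. The other clocks keep their current values.
\end{enumerate}
A discarded clock is never needed again: if a set of its type became available, picking that set would contradict Lemma~\ref{lem:types}.

Suppose the clocks start independent with $X_d\sim\Exp(\lambda_d)$, where $\lambda_0=1$.
We claim that, given the outputs so far, the remaining clocks always have these same independent laws.
This is memorylessness.
Explicitly, if the claim holds before a round, then the probability that clock $d$ wins and every other remaining clock $c$ is left above $z_c\ge0$ is
\[
\int_0^\infty\lambda_dW_d\,e^{-\lambda_dW_dt}\prod_{c\ne d}e^{-\lambda_c(W_ct+z_c)}\,dt
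=\frac{\lambda_dW_d}{\sum_c\lambda_cW_c}\;\prod_{c\ne d}e^{-\lambda_cz_c}.
\]
Steps 3 and 4 use fresh randomness, so the claim holds after the round.

The same formula shows that, given the outputs so far, a set $j$ of type $d$ comes next with probability proportional to $\lambda_dw_j$.
If all $\lambda_d=1$, this is $e^{\eta A_T(j)}$.
If $\lambda_d=a^d$, it is $e^{\eta(A_T(j)+d)}=e^{\eta A'_T(j)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mulset}(b)]
Let $L=\ln(1/\delta)$.
The two laws of $(X,Y)$ in Lemma~\ref{lem:race} have densities $p=e^{-x-y}$ and $p'=e^{-ax-y/a}$ on $x,y\ge0$.
For $x\le L$,
\[
p/p'=e^{(a-1)x-(1-1/a)y}\le e^{(a-1)L},
\]
and the region $x>L$ has $p$-mass $\delta$.
Given a set $\mathcal E$ of permutations, let $h(x,y)=\Pr[\Race(x,y)\in\mathcal E]\in[0,1]$.
Then
\[
\Pr_I[\pi\in\mathcal E]=\iint hp\ \le\ e^{(a-1)L}\iint hp'+\delta\ =\ e^{(a-1)L}\Pr_{I'}[\pi\in\mathcal E]+\delta.
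\]
The ordered pair $I,I'$ was arbitrary, so this covers both directions.
\end{proof}

\subsubsection{Running time}

\begin{proof}[Proof of Theorem~\ref{thm:mulset}(c)]
Drop the elements with $r_u=0$.
Each set then has at most $q$ distinct elements, and every gain lies in $\{0,\dots,q\}$.
Keep the available sets in $q+1$ arrays, one for each gain.
To make a pick, choose the array of gain $s$ with probability proportional to $e^{\eta s}$ times its length, and then a uniform entry of it.
This takes time $O(q)$.
The pick changes at most $q$ values $\rho_u$, each of which affects at most $f$ gains.
Updating a gain and moving its set to another array takes time $O(1)$.
So each of the $m$ rounds takes time $O(qf)$.
\end{proof}

\subsection{\pmd}

\begin{proof}[Proof of Theorem~\ref{thm:maxdeg}]
A set $T$ meets the requirement of $v$ exactly when $v\in T$ or $v$ has at most $D$ neighbors outside $T$.
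So the covers are exactly the solutions of the graph problem.
We have $m=n$, $q\le2\Delta<2n$ and $f\le\Delta+1$, and~\eqref{eq:par} gives
\[
1/\eta=6+8\ln(4e/\delta)/\epsilon.
\]
Parts (a) and (c) of Theorem~\ref{thm:mulset} now give the cost and the running time.

Since $\eta<1/6$, we have $(e^\eta-1)\ln(1/\delta_0)\le2\eta\ln(e/\delta_0)=\epsilon_0$.
By part (b), Algorithm~\ref{alg} is $(\epsilon_0,\delta_0)$-DP on multi-cover instances.
Adding or removing an edge $vw$ changes only $r_v$, $r_w$, $\mu_v(w)$ and $\mu_w(v)$, each by at most $1$.
Applying the privacy inequality at most four times gives the factor $e^{4\epsilon_0}=e^\epsilon$ and the additive term $(1+e^{\epsilon_0}+e^{2\epsilon_0}+e^{3\epsilon_0})\delta_0\le\delta$.
\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $U=S_1=\{u\}$, and let the other $m-1$ sets be empty.
Take $r_u=0$ in $I$ and $r_u=1$ in $I'$.
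On $I$ the output is uniform.
On $I'$ the set $S_1$ has weight $a=e^\eta$ and every other set has weight $1$.
Let $\mathcal E$ be the event that $S_1$ is among the last $\ell=\lceil2\delta m\rceil$ picks.
As $m\to\infty$,
\[
\Pr_I[\mathcal E]=\frac\ell m\to2\delta,\qquad
\Pr_{I'}[\mathcal E]=\prod_{i=\ell}^{m-1}\frac{i}{i+a}=\exp\big(-a\ln(m/\ell)+o(1)\big)\to(2\delta)^a.
\]
Privacy therefore forces $2\delta\le e^\epsilon(2\delta)^a+\delta$, that is, $\epsilon\ge(a-1)\ln(1/\delta)-a\ln2$.
If $a-1>2\eta$, this bound exceeds $2\eta\ln(e/\delta)$ for all sufficiently small $\delta$.
\end{proof}

\end{document}
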